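\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\POOL}{\mathit{POOL}}
\newcommand{\SPLIT}{\mathit{SPLIT}}

\begin{document}

\title{Selfish Packing:\\ The Price of Anarchy of Fake Items under Independent Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study packing problems whose items belong to agents who can hide items and report items that do not exist. There is no money, and each agent wants to maximize the value of her true items in the solution. For a knapsack, Feigenbaum and Johnson showed how to lose only a factor of $2$ at equilibrium when agents are not malicious. We determine the loss, up to a universal constant, for every finite downward-closed constraint. We assume that the agents' sets are independent and that an agent who owns nothing reports nothing.

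The answer is a parameter $\gamma$ of the constraint, which we call its pooling gap. A randomized mechanism that does not know the prior, but asks the agents for forecasts, has Bayes-Nash price of anarchy $2\gamma+1+\epsilon$. In the worst case over values and priors, no equilibrium of any mechanism beats $\gamma/3$, even if the prior is known and items cannot be hidden. We deduce a constant price of anarchy for matching, interval scheduling, generalized assignment and all unit-demand problems, and a tight bound of $\Theta(r)$ for intersections of $r$ matroids. Our mechanism is not computationally efficient.

The characterization extends neither to dominant strategies nor to correlated priors. With $n$ agents, there are problems with $\gamma\le 28$ on which every strategyproof mechanism has ratio at least $n-\epsilon$. There are also problems with $\gamma=O(\log n)$ on which a correlated prior forces ratio $n/5$ in every equilibrium.
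\end{abstract}

\section{Introduction}

In a packing problem, we are given valued items and a downward-closed family of feasible sets, and we look for the most valuable feasible set. Often the list of items has to be collected from interested parties. Feigenbaum and Johnson \cite{FJ} give the example of doctors requesting time on an MRI machine. A doctor may help her own patients by withholding a request (\emph{understating}), or by adding a request that nobody needs (\emph{overstating}). They model the machine as a knapsack, and show that a randomized greedy mechanism has price of anarchy $2$, provided that agents do not report maliciously.

A hospital may have several machines, however, and its appointments may be tied to particular hours. The analysis of \cite{FJ} does not reach such constraints. It rests on the fact that adding an item never helps another item get chosen by their mechanism, and this fails already for greedy matching, where a fake edge can knock out the competitor of a true one. For some constraints the damage cannot be avoided at all.

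\begin{example}\label{ex:one}
Each of $n$ agents can own up to $n$ items of value $1$. A set is feasible iff all of its items have the same owner; say, the machine must be configured for one department per day. Suppose each agent independently owns all her items with probability $1/n$, and one random item otherwise. The expected optimum is $\Omega(n)$. To approximate it, a mechanism must often serve an agent who reports all $n$ items. But an agent with one item can make the same report, so she must be served about as often, and only one agent can be served at a time. Every equilibrium therefore loses a factor of $\Omega(n)$.
\end{example}

Which constraints behave like the knapsack, and which like Example \ref{ex:one}? We show that, for independent agents and up to a constant factor, the deviation in the example is the only obstacle. Give each agent $i$ some number $k_i$ of disjoint bundles, and compare two random instances. In the first, she brings all her bundles with probability $1/k_i$ and nothing otherwise. In the second, she brings one random bundle. Every item is equally likely to appear in both. The \emph{pooling gap} $\gamma$ is the largest possible ratio between the two expected optima. Its definition involves no incentives.

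This work belongs to the study of approximate mechanism design without money \cite{PT}. Dughmi and Ghosh \cite{DG} treat assignment problems in which each agent holds one job, and Chen, Gravin and Lu \cite{CGL} introduce general packing problems with agents who hide items. Under understating alone, Cembrano, Klimm and Knaack \cite{CKK} give strategyproof knapsack mechanisms with ratios $3$ (deterministic) and $2$ (randomized). With Merino \cite{CKKM}, they obtain $6.018$ for $2$-exchange systems, which include matchings, and a logarithmic ratio for generalized assignment with arbitrary ownership. For agents who can have many items chosen and can also report fake ones, we know of no earlier result beyond the single knapsack of \cite{FJ}.

\vskip .1cm\noindent{\bf Contributions.} Our main result (Theorem \ref{thm:main}) is that the best Bayes-Nash price of anarchy of a finite packing problem, in the worst case over item values, lies between $\gamma/3$ and $2\gamma+1$. It assumes independent priors, and that agents with no items report none. The upper bound holds in every equilibrium, against both kinds of manipulation, with a mechanism that does not know the prior. The lower bound holds for the best equilibrium, against overstating alone, for mechanisms that know the prior. So these three distinctions together change the worst-case ratio by a factor of at most $9$. Table \ref{tbl} lists consequences for specific constraints.

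\begin{table}[t]
\centering
\caption{\small Upper Bounds in the Full Model under Independent Priors}\label{tbl}
\small
\begin{tabular}{l|c|c}
Constraint (arbitrary ownership) & Pooling gap & Price of anarchy (up to $\epsilon$)\\\hline
Any constraint allowing at most $t$ items per agent & $t$ & $2t+1$\\
Interval scheduling & $4$ & $9$\\
Matching and $b$-matching & $6$ & $13$\\
Generalized assignment & $32$ & $65$\\
Intersection of $r\ge2$ matroids & $4r-2$ & $8r-3$ \ ($\Omega(r)$ is necessary)\\
Each item in at most $r$ knapsack constraints & $16r$ & $32r+1$ \ ($\Omega(r)$ is necessary)
\end{tabular}
\end{table}

We also show that the setting of the theorem cannot be relaxed in two natural ways. First, there are problems with price of anarchy at most $58$ on which every strategyproof mechanism has ratio at least $n-\epsilon$, although ratio $n$ is trivial (Theorem \ref{thm:sp}). The equilibrium approach of \cite{FJ} is thus unboundedly more powerful than strategyproofness; in the terminology of \cite{FH}, the revelation gap is $\Theta(n)$. Second, under correlated priors the loss can be exponential in $\gamma$ (Theorem \ref{thm:corr}).

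Our mechanism asks each agent for a forecast in addition to her items, and it does not run in polynomial time. For a single knapsack, the mechanism of \cite{FJ} remains preferable: it is simpler, has a better constant, and tolerates correlation.

Several of our tools come from elsewhere. Letting an agent act as a surrogate type is the idea behind Bayesian reductions with money \cite{BH,HKM}; we replace their prices by congestion, using a potential in the style of \cite{BMW}. Turning a gap into a selection rule by duality follows the construction of contention resolution schemes \cite{CVZ} from the correlation gap \cite{ADSY}. Learning the prior from the agents appears in \cite{ACM,CR,Pre}. The new ingredients are the pooling gap and the sampling argument of Lemma \ref{lem:deliver}, which shows that this gap suffices to keep a separate promise to every type of every agent.

Section \ref{sec:model} gives the model and states the main theorem. Section \ref{sec:menu} constructs a mechanism for a known prior, and Section \ref{sec:forecast} removes both the knowledge of the prior and the bad equilibria. Section \ref{sec:lb} proves the lower bound. Section \ref{sec:gap} estimates $\gamma$, Section \ref{sec:limits} treats dominant strategies and correlation, and Section \ref{sec:future} lists open questions. Two proofs are in the appendix.

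\section{Model}\label{sec:model}

Let $N=\{1,\ldots,n\}$ be the set of agents, $n\ge2$. A \emph{packing problem} consists of disjoint finite ground sets $G_1,\ldots,G_n$ with nonempty union $G$, and a downward-closed family of \emph{feasible} subsets of $G$ that includes all singletons. For weights $w:G\to\mathbb{R}_{\ge0}$ and $Z\subseteq G$, write $w(Z)=\sum_{a\in Z}w(a)$, and let $\opt_w(Z)$ be the largest weight of a feasible subset of $Z$. Items have public values $v(a)>0$. We let $OPT(Z)$ be a fixed feasible subset of $Z$ of value $\opt_v(Z)$.

Agent $i$ privately owns a set $X_i\subseteq G_i$, her \emph{type}, and her utility from a solution $S$ is $v(S\cap X_i)$. Social welfare is the sum of the utilities. She reports a set $R_i\subseteq G_i$. As in \cite{FJ}, the \emph{overstating model} requires $R_i\supseteq X_i$, and the \emph{full model} allows any report. A \emph{mechanism} collects the reports, possibly with an additional message from each agent, and returns a random feasible subset of $\bigcup_iR_i$. It may depend on the packing problem and on $v$. It never learns which items are fake.

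Types are drawn from a prior that the agents know. Except in Theorem \ref{thm:corr}, this is a \emph{product prior} $F=F_1\times\cdots\times F_n$. A strategy maps an agent's type to a random action, that is, a report and a message. In a \emph{Bayes-Nash equilibrium} (BNE), every type of positive probability maximizes her expected utility given the other agents' strategies. A BNE is \emph{$\alpha$-approximate} if its expected welfare is at least $\E[\opt_v(\bigcup_iX_i)]/\alpha$.

An agent with no items is indifferent to everything. We consider only equilibria in which such an agent reports $\varnothing$. This takes the place of the assumption in \cite{FJ} that no agent is malicious.\footnote{Some assumption is needed. Let each agent have one potential item of value $1$, and let at most one item be feasible. Take an equilibrium for the prior in which everyone owns her item. Now let each agent own it with a small probability $\delta$, and let the empty types act like the owners. This is an equilibrium with welfare at most $\delta$, while the optimum is about $n\delta$.} A mechanism has \emph{price of anarchy} $\alpha$ if, for every product prior, it has a BNE and all its BNE are $\alpha$-approximate. One mechanism must thus serve all priors.

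\begin{definition}
A \emph{splitting} specifies, for each agent $i$, an integer $k_i\ge1$ and pairwise disjoint, possibly empty, pieces $P_i^1,\ldots,P_i^{k_i}\subseteq G_i$. Let $P_i$ be their union. Let $J_i$ be uniform on $\{1,\ldots,k_i\}$, and let $\xi_i\in\{0,1\}$ equal $1$ with probability $1/k_i$, all independently. Define
\[
\POOL=\bigcup_{i:\,\xi_i=1}P_i,\qquad \SPLIT=\bigcup_{i\in N}P_i^{J_i}.
\]
The \emph{pooling gap} of the packing problem is the least $\gamma$ such that, for all splittings and all $w\ge0$,
\begin{equation}\label{eq:gap}
\E[\opt_w(\POOL)]\le\gamma\,\E[\opt_w(\SPLIT)].
\end{equation}
\end{definition}

Taking all $k_i=1$ shows that $\gamma\ge1$. By subadditivity, the left side of (\ref{eq:gap}) is at most $\sum_i\E[\opt_w(P_i^{J_i})]$, so $\gamma\le n$.

\begin{theorem}\label{thm:main}
Consider any packing problem with pooling gap $\gamma$, in either the overstating or the full model.
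\begin{enumerate}
\item For all values $v$ and every $\epsilon>0$, there is a mechanism with price of anarchy $2\gamma+1+\epsilon$ (over product priors, with empty types reporting $\varnothing$).
\item For every $\alpha<\gamma/3$, there are values $v$ and a product prior under which no BNE of any mechanism is $\alpha$-approximate.
\end{enumerate}
\end{theorem}

\section{The CONGESTED-MENU Mechanism}\label{sec:menu}

In this section the designer knows the prior, and we ask for just one good equilibrium.

\begin{theorem}\label{thm:menu}
For every product prior $F$ there is a mechanism $f_F$, without additional messages, with the following properties.
\begin{enumerate}
\item If the reports of the agents $j\ne i$ are drawn independently from the distributions $F_j$, then truthful reporting is optimal in the full model for every type $X\subseteq G_i$, including types of probability zero.
\item Under truthful reporting, the expected welfare is at least $\E[\opt_v(\bigcup_iX_i)]/(2\gamma)$.
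\end{enumerate}
\end{theorem}

Assume for now that $F_i(T)>0$ for every $i$ and every $T\subseteq G_i$. For $a\in T\subseteq G_i$, let
\[
x_i(T,a)=\Pr\big[a\in OPT(\textstyle\bigcup_jX_j)\ \big|\ X_i=T\big].
\]
Informally, agent $i$ faces a menu with one option for each set $T$. The option offers her the treatment that type $T$ gets in the optimal solution, and any type may select it. When many types come to an option for the same item, the probability of that item is reduced. This hurts type $T$, but the types who cause the congestion really own the item, and their gain makes up for the loss.

Formally, consider variables $\pi_i(X,T)\ge0$ for $X,T\subseteq G_i$, subject to $\sum_T\pi_i(X,T)=F_i(X)$ for every $X$. For $a\in T$, let $d_i(T,a)=\sum_{X\ni a}\pi_i(X,T)$. Fix a solution $\pi_i$ that maximizes
\begin{equation}\label{eq:potential}
\sum_{T\subseteq G_i}\sum_{a\in T}F_i(T)\,x_i(T,a)\,v(a)\,\ln\big(F_i(T)+d_i(T,a)\big),
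\end{equation}
and define
\[
p_i(T,a)=\frac{x_i(T,a)}{1+d_i(T,a)/F_i(T)},\qquad u_i(X,T)=\sum_{a\in X\cap T}v(a)\,p_i(T,a).
\]

\begin{lemma}\label{lem:menu}
If $\pi_i(X,T)>0$, then $T$ maximizes $u_i(X,\cdot)$. Moreover,
\[
\sum_i\sum_{X,T}\pi_i(X,T)\,u_i(X,T)\ge\tfrac12\,\E[\opt_v(\textstyle\bigcup_iX_i)].
\]
\end{lemma}

\begin{proof}
The partial derivative of (\ref{eq:potential}) with respect to $\pi_i(X,T)$ is $u_i(X,T)$. If $T$ were not a maximizer, moving a little mass to one would increase (\ref{eq:potential}). This proves the first claim.

Let $W_i=\sum_{X,T}\pi_i(X,T)u_i(X,T)$. Exchanging the order of summation gives
\[
W_i=\sum_T\sum_{a\in T}v(a)p_i(T,a)\,d_i(T,a).
\]
By the first claim, type $T$ does at least as well as with option $T$, so
\[
W_i\ge\sum_T\sum_{a\in T}v(a)p_i(T,a)\,F_i(T).
\]
Adding the two gives $2W_i\ge\sum_T\sum_{a\in T}F_i(T)x_i(T,a)v(a)$. The right side is agent $i$'s expected share of the optimum, so summing over $i$ completes the proof.
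\end{proof}

The menus were designed separately for each agent, and we must now deliver on them together. Delivering on average over types is not enough, because a type who received less than her promise might imitate one who received more.

\begin{lemma}\label{lem:deliver}
Let the pairs $(X_i,T_i)\sim\pi_i$ be independent. There is a randomized rule that maps these pairs to a feasible set $S\subseteq\bigcup_i(X_i\cap T_i)$ such that
\[
\Pr[a\in S\mid (X_i,T_i)=(X,T)]=p_i(T,a)/\gamma
\]
whenever $\pi_i(X,T)>0$ and $a\in X\cap T$.
\end{lemma}

\begin{proof}
Index coordinates by the tuples $(i,X,T,a)$ with $\pi_i(X,T)>0$ and $a\in X\cap T$. Each rule determines the vector of probabilities $\Pr[(X_i,T_i)=(X,T),\,a\in S]$. These vectors form a polytope. It is downward closed in the nonnegative orthant, since a rule may discard $a$ with a probability that depends on $(X_i,T_i)$. We must show that it contains the vector with coordinates $\pi_i(X,T)p_i(T,a)/\gamma$.

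By the separation theorem, it suffices to consider linear functions with coefficients $\lambda_i(X,T,a)\ge0$. Give each $a\in X_i\cap T_i$ the random weight $\omega(a)=\lambda_i(X_i,T_i,a)$. The maximum of the linear function over the polytope is $M=\E[\opt_\omega(\bigcup_i(X_i\cap T_i))]$, so our goal is
\begin{equation}\label{eq:goal}
\sum_{i,X,T,a}\pi_i(X,T)\,p_i(T,a)\,\lambda_i(X,T,a)\le\gamma M.
\end{equation}

\emph{A random splitting.} Let $g_i(T)=\sum_X\pi_i(X,T)$, and for $g_i(T)>0$ let $k_i(T)=\lceil g_i(T)/F_i(T)\rceil$. Do the following independently for each agent. Draw $T_i\sim g_i$ and set $k_i=k_i(T_i)$. Draw $X_i^1,\ldots,X_i^{k_i}$ independently from $\pi_i(\cdot,T_i)/g_i(T_i)$, and let
\[
P_i^j=(X_i^j\cap T_i)\setminus\bigcup_{j'<j}X_i^{j'},\qquad w(a)=\lambda_i(X_i^j,T_i,a)\ \text{ for }a\in P_i^j.
\]
All other items get weight $0$. Inequality (\ref{eq:gap}) holds for each outcome of this construction, and hence also when both expectations include its randomness. We bound the two sides.

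\emph{The split side.} The pairs $(X_i^{J_i},T_i)$ are independent with distributions $\pi_i$. The piece $P_i^{J_i}$ lies in $X_i^{J_i}\cap T_i$, and its items have weights $\lambda_i(X_i^{J_i},T_i,a)$. Hence $\E[\opt_w(\SPLIT)]\le M$.

\emph{The pooled side.} We have $\Pr[T_i=T,\ \xi_i=1]=g_i(T)/k_i(T)\le F_i(T)$. We can therefore define independent sets $Y_i\sim F_i$ with $Y_i=T_i$ whenever $\xi_i=1$: when $\xi_i=0$, draw $Y_i$ from the remaining mass of $F_i$. The set $OPT(\bigcup_jY_j)\cap\POOL$ is feasible. Given $T_i=T$ and $\xi_i=1$, the event $a\in OPT(\bigcup_jY_j)$ depends only on the other agents. It thus has probability $x_i(T,a)$ and is independent of $w(a)$. Consequently,
\begin{equation}\label{eq:pool}
\E[\opt_w(\POOL)]\ge\sum_i\sum_{T:\,g_i(T)>0}\ \sum_{a\in T}x_i(T,a)\,\frac{g_i(T)}{k_i(T)}\,\E[w(a)\mid T_i=T].
\end{equation}

Fix $i,T,a$, and write $k=k_i(T)$ and $\theta=d_i(T,a)/g_i(T)$. Each sample $X_i^j$ contains $a$ with probability $\theta$. Distinguishing cases by the first sample that contains $a$,
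\[
\frac{g_i(T)}{k}\,\E[w(a)\mid T_i=T]=\Big(\frac1k\sum_{j=0}^{k-1}(1-\theta)^j\Big)\sum_{X\ni a}\pi_i(X,T)\lambda_i(X,T,a).
\]
If $\theta=0$, both sides vanish, and $(i,T,a)$ contributes nothing to (\ref{eq:goal}). Otherwise, note that $(1-\theta)^{k-1}(1+(k-1)\theta)\le(1-\theta^2)^{k-1}\le1$ and that $k-1\le g_i(T)/F_i(T)$. These give
\[
\frac1k\sum_{j=0}^{k-1}(1-\theta)^j=\frac{1-(1-\theta)^k}{k\theta}\ge\frac1{1+(k-1)\theta}\ge\frac1{1+d_i(T,a)/F_i(T)}.
\]
So the right side of (\ref{eq:pool}) is at least the left side of (\ref{eq:goal}), and (\ref{eq:goal}) follows from (\ref{eq:gap}).
\end{proof}

\begin{definition}
On reports $R_1,\ldots,R_n$, the CONGESTED-MENU mechanism draws $T_i\sim\pi_i(R_i,\cdot)/F_i(R_i)$ independently for each agent. It then applies the rule of Lemma \ref{lem:deliver} to the pairs $(R_i,T_i)$.
\end{definition}

\begin{proof}[Proof of Theorem \ref{thm:menu}]
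If $F$ has full support, use CONGESTED-MENU. Suppose agent $i$ has type $X$ and reports $R$. By Lemma \ref{lem:deliver}, her expected utility given $T_i=T$ is
\[
\frac1\gamma\sum_{a\in X\cap R\cap T}v(a)p_i(T,a)\le\frac1\gamma\max_{T'}u_i(X,T').
\]
By Lemma \ref{lem:menu}, equality holds when $R=X$. This proves the first property. The second follows from the inequality in Lemma \ref{lem:menu}.

For general $F$, take full-support product priors converging to $F$. Mechanisms without messages form a compact polytope, so the corresponding mechanisms have a convergent subsequence. Both properties are finite systems of weak inequalities, polynomial in the prior and linear in the mechanism. Hence they hold in the limit.
\end{proof}

For each $F$, the mechanisms with the two properties form a nonempty polytope. From now on, $f_F$ denotes its point of least Euclidean norm. This makes $F\mapsto f_F$ semialgebraic, and in particular measurable.

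\section{The FORECAST Mechanism}\label{sec:forecast}

The mechanism $f_F$ needs the prior, and it may have bad equilibria besides the truthful one. We address both problems by asking the agents to predict each other's \emph{reports}. In equilibrium the predictions are correct, so the mechanism is tuned to whatever the agents actually do. Truthfulness is then a best response, and a small lottery makes it the only one.

For $R\subseteq G_i$, let $\|R\|=(\sum_{a\in R}v(a)^2)^{1/2}$. The \emph{lottery on $R$} returns $\{a\}$ with probability $v(a)/(|G|\,\|R\|)$ for each $a\in R$, and returns $\varnothing$ otherwise. It is a form of the spherical scoring rule \cite{GR}. For nonempty $X$ and $R$, it gives type $X$ the utility
\begin{equation}\label{eq:lottery}
\frac{\|X\cap R\|^2}{|G|\,\|R\|}\le\frac{\|X\|}{|G|},\qquad\text{with equality iff }R=X.
\end{equation}

Agent $i$'s message is a \emph{forecast}, which consists of a distribution $q_{ij}$ on the subsets of $G_j$ for every $j>i$. Let $e_R$ be the point mass at $R$. The forecast receives the quadratic score \cite{GR}
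\[
\sigma_i=1-\frac1{4n}\sum_{j>i}\|q_{ij}-e_{R_j}\|_2^2\ \in[\tfrac12,1].
\]

\begin{definition}
The FORECAST mechanism has a parameter $\delta\in(0,1)$. If all reports are empty, it returns $\varnothing$. Otherwise, call the first agent $i^*$ with a nonempty report the \emph{leader}, and take one of three options.
\begin{enumerate}
\item With probability $\delta$, pick a uniformly random agent $i$. Run the lottery on $R_i$ with probability $\sigma_i$, and otherwise return $\varnothing$.
\item With probability $(1-\delta)\frac1{2\gamma+1}$, return $OPT(R_{i^*})$.
\item With probability $(1-\delta)\frac{2\gamma}{2\gamma+1}$, return $f_Q(\varnothing,\ldots,\varnothing,R_{i^*+1},\ldots,R_n)$. Here $Q$ is the product prior with $Q_j=e_\varnothing$ for $j\le i^*$ and $Q_j=q_{i^*j}$ for $j>i^*$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:truth}
In both the overstating and the full model, FORECAST has a BNE under every product prior. In every BNE, all reports are truthful with probability $1$.
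\end{lemma}

\begin{proof}
Fix a BNE, and let $D_j$ be the distribution of agent $j$'s report. The agents' actions are independent. Call agent $i$'s forecast \emph{correct} if $q_{ij}=D_j$ for all $j>i$. Consider a type $X\ne\varnothing$ of agent $i$ that has positive probability.

A report disjoint from $X$ gives her utility $0$, while the truth gives her positive utility through option 1. So her report almost surely meets $X$. Her forecast affects her own utility only in option 1, since the leader gets nothing in option 3. Her utility from option 1 is a positive multiple of $\E[\sigma_i]$, and $\E\|q_{ij}-e_{R_j}\|_2^2$ equals $\|q_{ij}-D_j\|_2^2$ plus a constant. Hence her forecast is almost surely correct. Since empty types report $\varnothing$, the leader's forecast is almost surely correct.

Now compare the report $X$ with a nonempty report $R\ne X$, both with the correct forecast. The leader is the same under the two reports.
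\begin{itemize}
\item In option 1, $X$ is strictly better by (\ref{eq:lottery}).
\item Option 2 matters only if $i^*=i$. There $X$ is weakly better, as $v(X\cap OPT(R))\le\opt_v(X)$.
\item Option 3 matters only if $i^*<i$. Condition on the identity of $i^*$. This is determined by the reports of agents $1,\ldots,i^*$, so the reports of the agents $j>i^*$, $j\neq i$, remain independent with distributions $D_j=Q_j$. Thus $X$ is weakly better by Theorem \ref{thm:menu}.
\end{itemize}
Therefore she reports $X$ almost surely. The same comparisons show that truthful reports together with the forecasts $q_{ij}=F_j$ form a BNE.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, part 1]
By Lemma \ref{lem:truth} and its proof, in every BNE the reports are truthful and the leader forecasts the true prior. Condition on $i^*$ and $X_{i^*}$; the later agents' types keep their distributions. By Theorem \ref{thm:menu} and subadditivity, the conditional expected welfare is at least
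\[
\frac{1-\delta}{2\gamma+1}\Big(\opt_v(X_{i^*})+\E\big[\opt_v(\textstyle\bigcup_{j>i^*}X_j)\big]\Big)\ge\displaystyle\frac{1-\delta}{2\gamma+1}\,\E\big[\opt_v(\textstyle\bigcup_jX_j)\ \big|\ i^*,X_{i^*}\big].
\]
Take expectations and choose $\delta$ small enough.
\end{proof}

Both mechanisms work equally well with any upper bound on $\gamma$ in place of $\gamma$.

\section{Lower Bounds}\label{sec:lb}

We now make the reasoning of Example \ref{ex:one} precise and general. The proof uses one deviation only: the owner of a piece acts as though she owned all the pieces.

\begin{proof}[Proof of Theorem \ref{thm:main}, part 2]
Since $3\alpha<\gamma$, some splitting and weights satisfy $\E[\opt_w(\POOL)]>3\alpha\,\E[\opt_w(\SPLIT)]$. Remove the items of weight zero from the pieces, which changes neither side. Let $v=w$ on the pieces and $v=1$ elsewhere. Let $X_i=P_i$ if $\xi_i=1$, and $X_i=P_i^{J_i}$ otherwise. This is a product prior, and its expected optimum is at least $\E[\opt_w(\POOL)]$.

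Fix a BNE of any mechanism. Let $Z_i$ be agent $i$'s expected utility, counted only on the event that $\xi_i=0$ or $k_i=1$. On that event $X_i=P_i^{J_i}$, so $\sum_iZ_i\le\E[\opt_w(\SPLIT)]$. It remains to show that agent $i$'s expected utility is at most $3Z_i$.

This is clear if $k_i=1$, so let $k=k_i\ge2$. Write $U(X)$ for her expected utility given type $X$, and let $\bar U=\frac1k\sum_jU(P_i^j)$. Type $P_i^j$ may play the strategy of type $P_i$, even in the overstating model. The pieces partition $P_i$, so by independence the utilities of these $k$ deviations sum to $U(P_i)$. Hence $U(P_i)\le k\bar U$. Since $Z_i=(1-\frac1k)\bar U\ge\bar U/2$, her expected utility is
\[
\frac{U(P_i)}k+Z_i\le\bar U+Z_i\le3Z_i.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:r}
There are intersections of $r$ matroids, and problems with each item in at most $r$ knapsack constraints, on which every mechanism has price of anarchy $\Omega(r)$.
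\end{corollary}

\begin{proof}
In Example \ref{ex:one}, split each $G_i$ into singletons and use unit weights. Then $\opt_w(\SPLIT)=1$, while $\opt_w(\POOL)=n$ with probability at least $1-1/e$. So $\gamma\ge(1-1/e)n$.

Let $n$ be a prime between $r/2$ and $r$, and identify $G_i$ with the $n$ lines of slope $i$ in $\mathbb{Z}_n^2$. Two distinct lines are disjoint iff they have the same owner. So a set is feasible iff it uses each point at most once. This is an intersection of $n$ partition matroids, one for each column of the plane. It is also a system of knapsack constraints, one for each point, with each item in $n$ of them.
\end{proof}

\section{Estimating the Pooling Gap}\label{sec:gap}

In this section we prove the upper bounds in Table \ref{tbl}. Throughout, we fix a splitting and weights $w$. A \emph{knapsack constraint} has the form $s(S)\le1$ with sizes $s(a)\in[0,1]$, and an item is \emph{in} the constraint if its size is positive.

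\begin{theorem}
A matroid has $\gamma=1$, and a single knapsack has $\gamma\le2$. If every feasible set has at most $t$ items of each agent, then $\gamma\le t$.
\end{theorem}

\begin{proof}
Suppose that a set function $\phi$ satisfies
\begin{equation}\label{eq:subadd}
\phi(Z\cup P_i)-\phi(Z)\le\sum_j\big(\phi(Z\cup P_i^j)-\phi(Z)\big)\qquad\text{for all }i\text{ and }Z\subseteq G\setminus G_i.
\end{equation}
Dividing by $k_i$ shows that switching one agent from pooled to split does not decrease the expectation of $\phi$. Hence $\E[\phi(\POOL)]\le\E[\phi(\SPLIT)]$.

Submodular functions satisfy (\ref{eq:subadd}). For a matroid, $\opt_w$ itself is submodular. For a knapsack, the fractional optimum $\phi(Z)=\int_0^\infty\min\{1,s(\{a\in Z:w(a)>\tau s(a)\})\}\,d\tau$ is submodular, and $\opt_w\le\phi\le2\,\opt_w$.

For the last claim, let $\phi$ be the optimum over feasible sets with at most one item per agent, so that $\phi\le\opt_w\le t\phi$. This function is monotone and $\phi(Z\cup P_i)=\max_j\phi(Z\cup P_i^j)$, which implies (\ref{eq:subadd}).
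\end{proof}

The next proof charges each conflict twice its cost, as streaming algorithms for matroid constraints do \cite{CK}.

\begin{theorem}
Suppose $S$ is feasible iff $S\cap E_l$ is independent in a matroid on $E_l\subseteq G$ for each $l$. If each item lies in at most $r$ of the sets $E_l$, where $r\ge2$, then $\gamma\le4r-2$.
\end{theorem}

\begin{proof}
Let $\rho_l$ be the weighted rank function of the $l$-th matroid, and let
\[
D(U)=\sum_l\big(w(U\cap E_l)-\rho_l(U\cap E_l)\big).
\]
For each $l$, delete from $U$ the items of $U\cap E_l$ outside a heaviest independent subset. What remains is feasible, so $\opt_w(U)\ge w(U)-D(U)$. The function $h=w-2D$ is submodular.

Starting from $U_0=\varnothing$, define for $i=1,\ldots,n$
\[
\Delta_i^j=\max_{B\subseteq P_i^j}\big(h(U_{i-1}\cup B)-h(U_{i-1})\big)\ge0,
\]
and obtain $U_i$ by adding a maximizer for $j=J_i$. Then $U=U_n$ is a subset of $\SPLIT$, and $h(U)=\sum_i\Delta_i^{J_i}\ge0$.

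Let $O$ be an optimal solution for $\POOL$. Submodularity, applied to the sets $(O\setminus U)\cap P_i^j$, gives
\[
h(U\cup O)-h(U)\le\sum_i\xi_i\sum_j\Delta_i^j.
\]
Both $\xi_i$ and $J_i$ are independent of $U_{i-1}$, so the right side has expectation $\E[h(U)]$. Since $O$ is feasible, $D(U\cup O)\le r\,w(U\setminus O)$, and thus $h(U\cup O)\ge w(O)-(2r-1)w(U)$. Therefore
\[
\E[w(O)]\le2\E[h(U)]+(2r-1)\E[w(U)]\le(2r-1)\E[h(U)+w(U)].
\]
Finally, $h(U)+w(U)=2(w(U)-D(U))\le2\,\opt_w(\SPLIT)$.
\end{proof}

Matchings and $b$-matchings are the case $r=2$, with one uniform matroid for each vertex. For the remaining constraints we use contention resolution.

\begin{lemma}\label{lem:proposals}
Let $O$ be an optimal solution for $\POOL$, and let $y_a=\Pr[a\in O]$. There are independent random feasible sets $B_i\subseteq P_i^{J_i}$ with $\Pr[a\in B_i]=y_a$ for all $a\in G_i$. If some random feasible subset of $B=\bigcup_iB_i$ contains each item $a$ with probability at least $1/\alpha$ given $a\in B$, then (\ref{eq:gap}) holds with $\alpha$ in place of $\gamma$.
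\end{lemma}

\begin{proof}
Let $O^i$ be a fresh copy of $O$ conditioned on $\xi_i=1$, and let $B_i=O^i\cap P_i^{J_i}$. An item $a\in P_i$ lies in $O^i$ with probability $k_iy_a$, and independently in $P_i^{J_i}$ with probability $1/k_i$. Items outside the pieces have $y_a=0$. The subset in the statement lies in $\SPLIT$, and its expected weight is at least $\sum_aw(a)y_a/\alpha=\E[w(O)]/\alpha$.
\end{proof}

\begin{theorem}\label{thm:crs}
Let $c,r\ge0$ be integers, not both zero. Suppose a set is feasible iff it is independent in a graph $H$ and satisfies some knapsack constraints, with each item in at most $r$ of them. Suppose also that, for each $y$ in the convex hull of the feasible sets, the items can be ordered so that the later neighbors of each item have total $y$-mass at most $c$. Then $\gamma\le4(c+4r)$.
\end{theorem}

\begin{proof}
We use the alteration method of \cite{BKNS}. Take $y$ and $B$ from Lemma \ref{lem:proposals}, and keep each item of $B$ independently with probability $b=1/(2(c+4r))$. Then discard every kept item $a$ for which one of the following holds:
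\begin{itemize}
\item $a$ has a later neighbor that was kept;
\item in some constraint that $a$ is in, the other kept items of size at least $s(a)$ have total size greater than $1-s(a)$.
\end{itemize}
The survivors are independent in $H$. They satisfy each knapsack constraint, as one sees from the smallest survivor in that constraint.

Condition on $a\in B_i$ being kept. As $B_i$ is feasible, any kept neighbor belongs to another agent, so the first event has probability at most $bc$. In a given knapsack constraint, the other kept items have expected size at most $2b$: at most $b$ from $B_i$, and at most $b$ from the other agents. The second event forces this size to be at least $\max\{s(a),1-s(a)\}\ge\frac12$, which has probability at most $4b$. So $a$ is discarded with probability at most $b(c+4r)=\frac12$, and Lemma \ref{lem:proposals} applies with $\alpha=2/b$.
\end{proof}

With no graph, we get $\gamma\le16r$. In generalized assignment an item is a job--machine pair, which is in one constraint for its job and one for its machine, so $\gamma\le32$. For interval scheduling, order the intervals by right endpoint. The later neighbors of an interval then form a clique, so $c=1$ and $\gamma\le4$.

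\section{Dominant Strategies and Correlated Priors}\label{sec:limits}

Both counterexamples in this section come from one graph. In it, any vertex of a distinguished clique can be exchanged in many ways, and yet every small subgraph is chordal. Families with such an exchange property and no small product structure were used, under the name of pseudo-cubes, to separate two dimensions in learning theory \cite{BCDMY}, and our construction is inspired by that separation. In the appendix we derive the following lemma from a theorem of Otto \cite{Otto}.

\begin{lemma}\label{lem:graph}
For all $n\ge2$, $K\geq 1$ and $Y>0$, there is a finite $n$-partite graph $H$ with classes $V_1,\ldots,V_n$, and a nonempty family $\mathcal C$ of cliques $h=\{h_1,\ldots,h_n\}$ with $h_i\in V_i$, such that:
\begin{enumerate}
\item For all $h\in\mathcal C$ and all $i$, the set $L(h_{-i})=\{u\in V_i:h_{-i}\cup\{u\}\in\mathcal C\}$ has at least $K$ elements. Here $h_{-i}=h\setminus\{h_i\}$.
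\item Suppose nonnegative vertex masses $y$ sum to at most $Y$, and to at most $1$ on each member of $\mathcal C$. Then the vertices can be ordered so that the later neighbors of each vertex have total mass at most $3$.
\end{enumerate}
\end{lemma}

A mechanism without additional messages is \emph{strategyproof} if truthful reporting maximizes each agent's expected utility whatever the others report. Its approximation ratio is measured in the worst case over profiles. Returning $OPT(R_i)$ for a uniformly random agent $i$ is always strategyproof and $n$-approximate.

\begin{theorem}\label{thm:sp}
For every $n\ge2$ and $\epsilon>0$, there is a packing problem with unit values and $\gamma\le28$ on which every randomized strategyproof mechanism has approximation ratio at least $n-\epsilon$, even in the overstating model.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:graph} with an integer $K=Y\ge n^2/\epsilon$. Let $G_i=V_i$, and let the feasible sets be the independent sets of $H$ with at most $K$ vertices. Theorem \ref{thm:crs} applies with $c=3$ and $r=1$, so $\gamma\le28$.

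Let $f$ be strategyproof and $\alpha$-approximate. Draw $h$ uniformly from $\mathcal C$, and let each agent $j$ own $\{h_j\}$. Let $R_i$ be a uniformly random $K$-element subset of $L(h_{-i})$ that contains $h_i$.

Suppose agent $i$ reports $R_i$ and the others are truthful. The set $R_i$ is feasible, so $f$ chooses at least $K/\alpha$ items in expectation, and at most one of them comes from the clique $h_{-i}$. Given these reports, $h_i$ is uniform on $R_i$. Hence $h_i$ is chosen with probability at least $1/\alpha-1/K$.

By strategyproofness, the same bound holds when agent $i$ is truthful. When everyone is truthful, at most one item is chosen. So $n(1/\alpha-1/K)\le1$, which gives $\alpha\ge nK/(n+K)\ge n-\epsilon$.
\end{proof}

On the same problem, Theorem \ref{thm:main} gives a mechanism with price of anarchy $58$. Its guarantee covers every fixed profile, since a fixed profile is a product prior.

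\begin{theorem}\label{thm:corr}
For every $n\ge3$, there is a packing problem with $\gamma=O(\log n)$, together with values and a correlated prior, such that no BNE of any mechanism is $\alpha$-approximate for any $\alpha<n/5$. This holds in both the overstating and the full model.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:graph} with $K=n^3$ and $Y=2n^2\ln n$. Let $G_i=\{1,\ldots,n\}^{V_i}$, and give each of its items the value $1/|G_i|$. Thus $v$ is a probability measure on $G_i$, under which the coordinates are independent. For $u\in V_i$, let $A_u=\{a\in G_i:a_u=1\}$, and call $\ell_u(S)=n\,v(S\cap A_u)\in[0,1]$ the \emph{load} of $S$ at $u$. A set $S$ is feasible iff
\[
v(S)\le1\qquad\text{and}\qquad\sum_{u\in h}\ell_u(S)\le1\quad\text{for all }h\in\mathcal C.
\]
In particular, each $G_i$ is feasible. We show in the appendix that $\gamma=O(\log n)$.

For the prior, draw $h$ uniformly from $\mathcal C$ and give each agent $j$ the set $A_{h_j}$. Then, with probability $\frac12$, replace the set of one uniformly random agent $i$ by $G_i$. The expected optimum is at least $\frac12$.

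Fix a BNE. Let $U_i$ be the expected utility of type $G_i$, and let $Z_i$ be agent $i$'s expected utility counted only on the event $X_i\ne G_i$. The constraint for $h$ gives $\sum_iZ_i\le1/n$.

Suppose agent $i$ always plays the strategy of type $G_i$. On the event that no set was replaced, the mechanism sees the same distribution of actions as when her type really is $G_i$. Given $h_{-i}$, these actions are independent of $h_i$, which is uniform on $L(h_{-i})$. An item $a$ is then true with probability $\psi(a)$, the fraction of $u\in L(h_{-i})$ with $a_u=1$. Under $v$, the function $\psi$ is an average of at least $K$ independent indicators of mean $1/n$. Hence $\sum_{a\in G_i}v(a)\,|\psi(a)-1/n|\le1/\sqrt{nK}=1/n^2$. Since the deviation is not profitable,
\[
Z_i\ge\frac12\Big(\frac{U_i}n-\frac1{n^2}\Big).
\]
Summing over $i$ gives $\frac1{2n}\sum_iU_i\le\frac3{2n}$. The expected welfare is $\sum_iZ_i+\frac1{2n}\sum_iU_i\le\frac5{2n}$.
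\end{proof}

\section{Future Research}\label{sec:future}

Several questions remain. The problems in Section \ref{sec:limits} are contrived, and natural constraints may behave better. In particular, we do not know whether weighted matching with arbitrary ownership has a constant-factor strategyproof mechanism in the full model. It would also be useful to attain the bounds of Table \ref{tbl} in polynomial time, or without forecasts. Finally, the optimal constants in Theorem \ref{thm:main} are open.

\appendix
\section{APPENDIX}

We give the two proofs deferred from Section \ref{sec:limits}.

The \emph{graph} of a hypergraph joins two vertices when they lie in a common hyperedge. A \emph{cover} of a hypergraph $\mathcal A$ is a hypergraph $\mathcal C$ with a surjective vertex map $\varphi$ onto $\mathcal A$ that has two properties. First, $\varphi$ maps each hyperedge of $\mathcal C$ bijectively onto a hyperedge of $\mathcal A$. Second, for all hyperedges $h$ of $\mathcal C$ and $e$ of $\mathcal A$, some hyperedge $h'$ of $\mathcal C$ satisfies $\varphi(h')=e$ and $\varphi(h\cap h')=\varphi(h)\cap e$.

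\begin{theorem}[Otto \cite{Otto}]\label{thm:otto}
For every $m$, every finite hypergraph has a finite cover whose graph has the following properties: every clique with at most $m$ vertices lies in a hyperedge, and every cycle of length between $4$ and $m$ has a chord.
\end{theorem}

\begin{proof}[Proof of Lemma \ref{lem:graph}]
Let $\mathcal A$ have vertex set $N\times\{1,\ldots,K\}$, and let its hyperedges be all sets with exactly one vertex $(i,\cdot)$ for each $i$. Choose $m\ge n$ so large that $2(1+nY/\sqrt m)\le3(1-1/m)$. Let $\mathcal C$ be the cover from Theorem \ref{thm:otto}, let $H$ be its graph, and let $V_i$ be the preimage of $\{i\}\times\{1,\ldots,K\}$. Each hyperedge has one vertex in each $V_i$, so $H$ is $n$-partite. For the first claim, apply the second property of covers to the $K$ hyperedges $e\supseteq\varphi(h_{-i})$.

For the second claim, it suffices to find in each nonempty vertex set $W$ a vertex whose neighbors in $W$ have mass at most $3$; we then put that vertex first and repeat. This is trivial if $\eta=y(W)$ is zero. Otherwise, sample $m$ vertices of $W$ independently with probabilities $y_u/\eta$, and let $\hat y_u$ be $\eta/m$ times the number of occurrences of $u$. Let $\zeta=\max_{u\in W}|\hat y_u-y_u|$. The variances of the $\hat y_u$ sum to at most $\eta^2/m$, so $\E[\zeta]\le Y/\sqrt m$.

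Every clique has at most $n$ vertices and lies in a member of $\mathcal C$, so its $\hat y$-mass is at most $1+n\zeta$. The sampled vertices induce a chordal graph, which has an ordering in which the later neighbors of each vertex form a clique. Summing over the edges $uu'$ inside $W$, we get $\sum\hat y_u\hat y_{u'}\le\eta(1+n\zeta)$. Since $\E[\hat y_u\hat y_{u'}]=(1-1/m)y_uy_{u'}$, the choice of $m$ gives $2\sum y_uy_{u'}\le3\eta$. So the $y$-weighted average, over $u\in W$, of the mass of $u$'s neighbors in $W$ is at most $3$.
\end{proof}

\begin{lemma}
The packing problem in the proof of Theorem \ref{thm:corr} has $\gamma\le8\Lambda$, where $\Lambda=18+72\ln n$.
\end{lemma}

\begin{proof}
Fix a splitting and weights, and take $B=\bigcup_iB_i$ from Lemma \ref{lem:proposals}. The set $B$ has the same marginals as a random feasible set. Hence $\E[v(B)]\le1$, and $\sum_{u\in h}\E[\ell_u(B)]\le1$ for all $h\in\mathcal C$.

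\emph{Few vertices are heavy.} Call $u\in V_i$ \emph{heavy} if $\ell_u(B_i)>\max\{3v(B_i),1/n\}$. Fix $B_i$, let $t$ be the number of heavy vertices in $V_i$, and let $c(a)$ count the heavy $u\in V_i$ with $a\in A_u$. If $t>0$, then $v(B_i)>n^{-2}$, and the mean of $c$ over $B_i$ is at least $3t/n$. By Jensen's inequality and the independence of the coordinates,
\[
n^{-2}e^{3t/n}\le\sum_{a\in G_i}v(a)e^{c(a)}=\Big(1+\frac{e-1}n\Big)^t\le e^{2t/n}.
\]
So $t\le2n\ln n$, and the sum is at most $n^4$. Call $a\in G_i$ \emph{exceptional} if $c(a)>6\ln n$. By Markov's inequality, the exceptional items of $G_i$ have total value at most $n^{-2}$.

\emph{Reducing the loads.} Give each vertex $u$ the mass $\E[\ell_u(B)\,\mathbf 1\{u\text{ is heavy}\}]$. These masses satisfy the hypothesis of Lemma \ref{lem:graph}, so we fix the ordering that it provides. Call $u$ \emph{crowded} if the loads of $B$ at its later heavy neighbors sum to more than $72\ln n$. For $u\in V_i$, this event is independent of $B_i$ and has probability at most $1/(24\ln n)$.

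Delete from $B$ each non-exceptional item that lies in $A_u$ for some heavy crowded $u$. If $v(B)>5$, delete everything. Let $B'$ be what remains. Given $B_i$, each of the two rules deletes a particular item of $B_i$ with probability at most $\frac14$.

Suppose $B'\ne\varnothing$, and consider its loads on some $h\in\mathcal C$. The vertices that are not heavy contribute at most $3v(B)+1\le16$. The heavy crowded vertices carry only exceptional items, so they contribute at most $1$. Among the remaining vertices, the first contributes at most $1$, and the others, being its later heavy neighbors, contribute at most $72\ln n$. Thus the left side of every constraint is at most $\Lambda$ on $B'$.

\emph{Sampling.} Fix $B'$, and put each of its items in $S$ independently with probability $1/(2\Lambda)$. The left side of each constraint now has mean at most $\frac12$. It is a sum of $n$ quantities of the form $v(S\cap G_i)$ or $\ell_u(S)$, so $S$ is feasible unless one of these exceeds its mean by $1/(2n)$.

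Each of agent $i$'s $|V_i|+1$ quantities is a weighted sum of independent indicators, with coefficients at most $n/|G_i|$ that sum to at most $1$. Its mean squared deviation from its mean is therefore at most $n/|G_i|$. This remains true if we condition on one particular item being in $S$. By Markov's inequality, the conditional probability that $S$ is infeasible is at most
\[
\sum_i(|V_i|+1)\cdot4n^3\cdot n^{-|V_i|}\le\frac12,
\]
where we used $|V_i|\ge n^3$ and $n\ge3$.

Return $S$ if it is feasible, and $\varnothing$ otherwise. Each item of $B$ is returned with conditional probability at least $\frac12\cdot\frac1{2\Lambda}\cdot\frac12$, and Lemma \ref{lem:proposals} completes the proof.
\end{proof}

\end{document}
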